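\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}
\numberwithin{equation}{section}
\def\la{\langle}
\def\ra{\rangle}
\def\no{\noindent}
\def\Prob{\mathrm{Prob}}
\def\tO{\widetilde O}
\def\dJ{\dot J}
\def\D{\mathcal D}
\def\one{\mathbf 1}

\begin{document}
\title{Recovering the patterns of the Gardner problem\\ from its replicas in polynomial time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the spherical Gardner model with Gaussian patterns, margin $k\ge0$ and any load $0<\alpha<\alpha_c(k)$. With probability tending to one, the directions of all the patterns can be reconstructed in polynomial time from independent uniform solutions of the storage problem. The degree of the polynomial is $O(1/(1-q))$, where $q$ is the mean overlap. No method succeeds with fewer than $N^{1/(1-q)-o(1)}$ solutions.
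\end{abstract}

\section{Introduction and Main Results}

Gardner's problem \cite{G} concerns the couplings with which a neuron stores $p$ patterns $\xi^{(1)},\dots,\xi^{(p)}\in\mathbb R^N$ with margin $k\ge0$. They form the set
\begin{equation}\label{K}
K=\{J\in\mathbb R^N:\ (J,J)=N,\ \ (a_\mu,J)\ge k\ \text{ for all }\mu\le p\},\qquad a_\mu=N^{-1/2}\xi^{(\mu)}.
\end{equation}
In this paper the patterns are independent standard Gaussian vectors, and limits are taken as $N\to\infty$, $p/N\to\alpha>0$. Let $\Theta$ be the fraction of the sphere occupied by $K$. Gardner computed its exponential order and found the capacity
$$
\alpha_c(k)=\big(E\{(u+k)_+^2\}\big)^{-1}\le2,
$$
where $u$ is a standard Gaussian variable. Her formula was proved by Shcherbina and Tirozzi \cite{ST1}; see also \cite[Chapter 8]{Ta}. We need only the following part of that result.

\begin{theorem}[\cite{ST1,Ta}]\label{thm:1}
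If $k\ge0$ and $\alpha<\alpha_c(k)$, there is $M_0=M_0(\alpha,k)$ such that $\Prob\{\Theta\ge e^{-M_0N}\}\to1$.
\end{theorem}

Denote by $\la\dots\ra$ the average with respect to the uniform measure on $K$. Replicas $J^{(1)},\dots,J^{(n)}$ are independent samples of this measure. Their overlaps and the order parameter are
$$
R_{l,l'}=N^{-1}(J^{(l)},J^{(l')}),\qquad q=\la R_{1,2}\ra .
$$
Thus $q$ always means the value of the order parameter for the given patterns.

For a smoothed version of the model, Shcherbina and Tirozzi \cite{ST2} showed that the overlaps of a fixed number of replicas have Gaussian fluctuations. They also observed that the thermal part of these fluctuations does not depend, in the limit, on the realization of the patterns. So the overlaps of a few replicas show no trace of any individual pattern. We ask what happens when the number of replicas grows. How many are needed before the stored patterns can be read off, and can this be done efficiently?

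Put
$$
e_\mu=a_\mu/|a_\mu|,\qquad k_\mu=k/|a_\mu|,\qquad g_\mu(J)=(e_\mu,J)-k_\mu .
$$
The set $K$ depends only on the pairs $(e_\mu,k_\mu)$. For $k>0$ they determine the patterns, and for $k=0$ their directions. Our main result is the following.

\begin{theorem}\label{thm:2}
There are an absolute constant $C$ and a randomized algorithm with a parameter $\gamma>1$ which reads at most $N^{C\gamma}$ replicas, makes at most $N^{C\gamma}$ arithmetic operations, and returns a list of pairs $(b,\kappa)$ with $|b|=1$. Say that it succeeds if the list has exactly $p$ entries and, after renumbering,
\begin{equation}\label{succ}
|b_\mu-e_\mu|+|\kappa_\mu-k_\mu|\le N^{-\gamma}\qquad(\mu=1,\dots,p).
\end{equation}
Then for any fixed $k\ge0$, $0<\alpha<\alpha_c(k)$ and $\gamma>1$
$$
\Prob\{(1-q)^{-1}\le\gamma\ \text{ and the algorithm fails}\}\to0 .
$$
Moreover, $\Prob\{(1-q)^{-1}\le\gamma_0\}\to1$ for some $\gamma_0=\gamma_0(\alpha,k)>1$. Hence for every $\gamma\ge\gamma_0$ the algorithm succeeds with probability tending to one.
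\end{theorem}

The algorithm is given neither $p$ nor $k$. The dependence of its exponent on $q$ is optimal up to the constant $C$.

\begin{theorem}\label{thm:3}
Fix $k\ge0$, $0<\alpha<\alpha_c(k)$, $1<\gamma<\gamma'$ and $\varepsilon>0$. Consider any rule, of any complexity, which produces at most $2N$ unit vectors from $n\le N^\gamma$ replicas. Then
$$
\Prob\big\{(1-q)^{-1}\ge\gamma'\ \text{ and for each $\mu$ some output $b$ has }|(b,e_\mu)|\ge\varepsilon\big\}\to0 .
$$
\end{theorem}

\begin{corollary}\label{cor:1}
In the setting of Theorem \ref{thm:2} with $\gamma\ge\gamma_0$, the overlaps of $N^{C\gamma}$ replicas alone suffice to compute the matrix $\{(e_\mu,e_\nu)\}$, up to renumbering and with error at most $2N^{-\gamma}$ in each entry, in polynomial time and with probability tending to one.
\end{corollary}

\begin{remark}
Let $k>0$ and define $k_c$ by $\alpha_c(k_c)=\alpha$. The vector $q^{-1/2}\la J\ra$ stores all the patterns with margin $kq^{-1/2}$. With probability tending to one no vector does so with a fixed margin above $k_c$ (see \cite{St}), so $q\ge(k/k_c)^2-o(1)$. By Theorem \ref{thm:3}, the exponent must therefore diverge as $\alpha\to\alpha_c(k)$.
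\end{remark}

\begin{remark}
Our constant $C$ is large. We do not determine whether $N^{1/(1-q)+o(1)}$ replicas suffice, and we do not treat non-Gaussian patterns.
\end{remark}

The reconstruction of memories from couplings was studied in \cite{GKZB} for couplings given by an explicit rule of Hebbian type. Here there is no such rule, and the task is that of learning a polytope from uniform samples. Polynomial algorithms for that task are known for parallelepipeds \cite{FJK,NR} and simplices \cite{AGR}, where it reduces to independent component analysis. General convex bodies require superpolynomially many samples \cite{GR}. For intersections of $p$ half-spaces under the Gaussian measure, the methods of \cite{KOS,KTZ} take time $N^{O(\log p)}$ at constant accuracy and are designed for sets of non-negligible measure; see \cite{PV} for recent work under a margin assumption. The set (\ref{K}) is exponentially small, and for $\alpha>1$ its normals are linearly dependent. We know of no earlier polynomial algorithm for it.

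Let us fix the notation. Put $\ell=\log N$. We write $X\prec Y$ if $X\le\ell^CY$ for large $N$, where $C$ may depend on $\alpha,k,\gamma$. The symbol $|\cdot|$ is the Euclidean norm of a vector, a matrix or a tensor, and $\tO(Y)$ is a term with $|\tO(Y)|\prec Y$. The operator norm is $\|\cdot\|$. For a symmetric tensor $Y$ of order three, $Y[h]$ is the matrix obtained by contracting one index with $h$, and $\|Y\|_*=\max_{|h|=1}|Y[h]|$. Finally,
$$
m=\la J\ra,\qquad\dJ=J-m,\qquad\Sigma=\la\dJ\otimes\dJ\ra,\qquad T=\la\dJ^{\otimes3}\ra .
$$

As in \cite{ST2}, convexity is what allows us to work up to the capacity. Let $\nu$ be the uniform measure on any set of the form (\ref{K}) of positive area. Since $k\ge0$, the cone over this set is convex. The Gaussian measure conditioned on a convex set satisfies the logarithmic Sobolev inequality \cite{BL}. On a cone its radial and angular parts are independent, so $\nu$ satisfies this inequality with an absolute constant. Hence Lipschitz functions of any number of replicas have Gaussian concentration, and by \cite{AS}
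\begin{equation}\label{LS}
\|f-\nu(f)\|_{L^r(\nu)}\le C\sqrt r\,\|\nabla f\|_{L^r(\nu)}\qquad(r\ge2).
\end{equation}

The main difficulty is that some patterns affect only a fraction of about $N^{-q/(1-q)}$ of the replicas. Their contribution to the moments can be much smaller than the error of a mean field approximation. We isolate it by an exact identity. Let $\lambda_\mu$ be the density of $g_\mu(J)$ at $0+$, and let $\la\dots\ra_\mu$ be the average over the facet $K\cap\{g_\mu=0\}$. The divergence theorem on the sphere gives, for Lipschitz $f$,
\begin{equation}\label{div}
\la\D f\ra=\sum_{\mu=1}^p\lambda_\mu\Big\la\Big(e_\mu-\frac{k_\mu}NJ\Big)f\Big\ra_\mu,\qquad
\D f=\frac{N-1}NJf-\nabla f+\frac{(J,\nabla f)}NJ .
\end{equation}
We apply it to the entries of the matrix
\begin{equation}\label{Phi}
\Phi=\Sigma^{-1}\Psi\Sigma^{-1},\qquad\Psi=\dJ\otimes\dJ-\Sigma-T[\Sigma^{-1}\dJ].
\end{equation}
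The left side of (\ref{div}) can be estimated from the replicas, and so can the term of every facet which is already known. If $U$ is the set of unknown patterns, we thus have access to
\begin{equation}\label{XU}
X_U=\sum_{\mu\in U}\lambda_\mu\Big\la\Big(e_\mu-\frac{k_\mu}NJ\Big)\otimes\Phi\Big\ra_\mu .
\end{equation}
The central estimate of the paper describes this tensor with a small \emph{relative} error, however weak the remaining patterns are.

\begin{proposition}\label{pro:1}
Let $k\ge0$ and $0<\alpha<\alpha_c(k)$. With probability tending to one,
\begin{equation}\label{p1.1}
1-q\ge c(\alpha,k)>0,\qquad\|\Sigma^{-1}\|\prec1,\qquad N^{-4/(1-q)}\le\lambda_\mu\prec1\quad(\mu\le p),
\end{equation}
and there are numbers $c_\mu$ with $\lambda_\mu\prec c_\mu\prec\lambda_\mu$ such that for all $U\subset\{1,\dots,p\}$
\begin{equation}\label{p1.2}
\Big|X_U-\sum_{\mu\in U}c_\mu e_\mu^{\otimes3}\Big|^2\prec\frac1N\sum_{\mu\in U}c_\mu^2 .
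\end{equation}
\end{proposition}

Its proof uses the cavity method, as in \cite{Me,ST2}. The cavity estimate is a quantitative form, valid far in the tails, of the near linearity of conditional moments given a random projection \cite{HL,Le}. Integration by parts was used to produce decomposable tensors in \cite{JSA}. To decompose $X_U$ we use the random contractions of \cite{MSS} and the truncation of singular values of \cite{SS}.

\section{Proof of Main Results}

We begin with the effect of one new pattern. Let $\nu$ be as in (\ref{LS}), with mean $m_0$, covariance $\Sigma_0$ and third central moment $T_0$. Put $x=J-m_0$ and
$$
\sigma^2=N^{-1}\mathrm{Tr}\,\Sigma_0=1-|m_0|^2/N .
$$
Define tensors $A_j$ by $e^{(\theta,J)}/\nu(e^{(\theta,J)})=\sum_j(A_j,\theta^{\otimes j})/j!$. Explicitly,
$$
A_0=1,\quad A_1=x,\quad A_2=x\otimes x-\Sigma_0,\quad A_3=x^{\otimes3}-3\,\mathrm{sym}(\Sigma_0\otimes x)-T_0 .
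$$
The derivatives of $A_j$ of orders $0,\dots,j-1$ have mean zero. Iterating (\ref{LS}), we get for every tensor $Q$
\begin{equation}\label{App}
\|(Q,A_j)\|_{L^r(\nu)}\le Cr^{j/2}|Q|\quad(j\le3),\qquad\text{and hence}\quad\|\Sigma_0\|+\|T_0\|_*\le C .
\end{equation}
In particular $\|\Sigma\|+\|T\|_*\le C$.

For a vector $a$ put $s=(a,x)$. Let $\rho(s)$ be the density of $s$ under $\nu$, and let $\nu(\,\cdot\,|s)$ be the average over the corresponding slice. Let $\varphi$ be the centered Gaussian density with variance $\sigma^2$, and put
$$
w=\sigma^{-2}\Sigma_0a,\qquad H=\sigma^{-2}T_0[a],\qquad B=(\Sigma_0+N^{-1}I)^{-1/2}.
$$

\begin{proposition}\label{pro:2}
Suppose that the support of $\nu$ occupies a fraction at least $e^{-M_0N}$ of the sphere. Then $\sigma^2\ge c(M_0)>0$. If $\sqrt N a$ is a standard Gaussian vector, then with probability $1-O(N^{-3})$
\begin{equation}\label{c0}
|a|\le2,\quad|(a,m_0)|\le\sqrt{6\ell},\quad|(a,w)-1|\prec N^{-1/2},\quad\|H\|\prec N^{-1/2},
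\end{equation}
and for all $|s|\le\ell$ and $j\le3$
\begin{align}
&\rho(s)=\varphi(s)\big(1+\tO(N^{-1/2})\big),\label{c1}\\
&\nu(x|s)=sw+B^{-1}\tO(N^{-1/2}),\label{c2}\\
&\nu(x\otimes x|s)=\Sigma_0+sH+(s^2-\sigma^2)\,w\otimes w+\tO(N^{-1/2}),\label{c3}\\
&|\nu(A_j|s)|\prec1,\qquad\Big|\frac d{ds}\big[\rho(s)\nu(A_j|s)\big]\Big|\prec\varphi(s).\label{c4}
\end{align}
\end{proposition}

The proof is given in Section 3.

\medskip
\no{\it Proof of Proposition \ref{pro:1}}

\no Let $\nu^{(\mu)}$ be the uniform measure on the set (\ref{K}) with the $\mu$-th constraint removed. Let $\Omega$ be the event that $\Theta\ge e^{-M_0N}$, that (\ref{c0})--(\ref{c4}) hold for every pair $(\nu^{(\mu)},a_\mu)$, and that
\begin{equation}\label{frame}
\Big\|\sum_\mu e_\mu\otimes e_\mu\Big\|\le7,\qquad|(e_\mu,e_{\mu'})|\le N^{-1/3}\ \ (\mu\ne\mu'),\qquad\big||a_\mu|-1\big|\le N^{-1/3}.
\end{equation}
Since $p\le2N$ for large $N$, Theorem \ref{thm:1}, Proposition \ref{pro:2} and the standard bounds for Gaussian matrices \cite{Ve} give $\Prob(\Omega)\to1$. We work on $\Omega$. The bound $1-q\ge c$ is the first assertion of Proposition \ref{pro:2}, applied to $K$ itself.

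\smallskip
{\it Step 1: one facet.} Fix $\mu$ and take $\nu=\nu^{(\mu)}$, $a=a_\mu$. Then $\la\dots\ra$ is $\nu$ conditioned on $s\ge s_0$, where $s_0=k-(a,m_0)$ and $s_0^2\le7\ell$. By (\ref{c1}) this event has probability at least $N^{-C}$. By concentration $\nu(|s|>\ell)\le e^{-c\ell^2}$, so the region $s>\ell$ is negligible in all the averages below.

On $[s_0,\ell]$ the density of $s$ under $\la\dots\ra$ is, up to a factor $1+o(1)$, that of a truncated Gaussian variable. In particular it is $\prec1$. Put
$$
y=s-\la s\ra=(a,\dJ),\quad d=\la s\ra-s_0,\quad v=\la y^2\ra,\quad\beta=d^2-v+\frac dv\la y^3\ra .
$$
Expanding the product shows that $\beta=\frac dv\la(y+d)(y-v/d)^2\ra$, and $y+d\ge0$. The upper bound on the density therefore gives
\begin{equation}\label{dvb}
1\prec d,v,\beta\prec1 .
\end{equation}

We have $|w|+|H|\le C$ by (\ref{App}). Average (\ref{c2}) and (\ref{c3}) over $s\ge s_0$ and recenter at $m$. This gives $|m-m_0|\prec1$ and, for $s_0\le s\le\ell$,
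\begin{align}
\nu(\dJ|s)&=yw+B^{-1}\tO(N^{-1/2}),\label{d1}\\
\Sigma&=(\Sigma_0-\sigma^2w\otimes w)+v\,w\otimes w+\la s\ra H+\tO(N^{-1/2}),\label{d2}\\
\nu(\dJ\otimes\dJ|s)&=\Sigma+yH+(y^2-v)\,w\otimes w+\tO(N^{-1/2}).\label{d3}
\end{align}
Multiplying (\ref{d1}) and (\ref{d3}) by $y$ and averaging, we obtain
\begin{equation}\label{d4}
\Sigma a=vw+B^{-1}\tO(N^{-1/2}),\qquad T[a]=vH+\la y^3\ra\,w\otimes w+\tO(N^{-1/2}).
\end{equation}
The facet corresponds to $y=-d$. Hence
\begin{equation}\label{u}
u_\mu:=\la\dJ\ra_\mu=-\frac dv\,\Sigma a+B^{-1}\tO(N^{-1/2}).
\end{equation}
Also $(1-o(1))\varphi(s_0)\le\lambda_\mu\prec1$ and $\sigma^2=1-q+o(1)$. As $s_0^2\le7\ell$, this proves the bounds on $\lambda_\mu$ in (\ref{p1.1}).

\smallskip
{\it Step 2: the smallest eigenvalue.} Let $\chi$ be the smallest eigenvalue of $\Sigma$, let $h$ be a corresponding unit eigenvector, and put $\chi_1=\chi+N^{-1/2}$. By the Cauchy--Schwarz inequality $\sigma^2(h,w)^2\le(h,\Sigma_0h)(a,w)$. So by (\ref{c0}) the quadratic form of the first bracket in (\ref{d2}) is nonnegative up to $\tO(N^{-1/2})$. It follows from (\ref{d2}), (\ref{c0}) and (\ref{dvb}) that
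$$
(h,w)^2\prec\chi_1,\qquad|B^{-1}h|^2=(h,\Sigma_0h)+N^{-1}\prec\chi_1 .
$$
Then (\ref{d3}) and (\ref{u}) give, for every $\mu$,
$$
\la(h,\dJ)^2\ra_\mu\prec\chi_1,\qquad|(h,u_\mu)|\prec\chi|(h,e_\mu)|+(\chi_1/N)^{1/2}.
$$
By (\ref{frame}), $\sum_\mu(h,u_\mu)^2\prec\chi_1$. Now take $f=(h,\dJ)$ in (\ref{div}) and project on $h$:
$$
\chi-1+\frac{(h,m)^2}N=\sum_\mu\lambda_\mu\Big[\Big((h,e_\mu)-\frac{k_\mu}N(h,m)\Big)(h,u_\mu)-\frac{k_\mu}N\la(h,\dJ)^2\ra_\mu\Big].
$$
The right side is $\tO(\chi_1^{1/2})$, and the left side is at most $\chi-(1-q)$. Since $1-q\ge c$, we get $1\prec\chi_1$. Hence $\|\Sigma^{-1}\|\prec1$.

\smallskip
{\it Step 3: the tensor.} By Step 2 and (\ref{u}), $\Sigma^{-1}u_\mu=-(d/v)a+\tO(N^{-1/2})$. Substitute this, (\ref{d3}) and (\ref{d4}) in (\ref{Phi}). The two terms containing $H$ cancel, and we are left with $\la\Psi\ra_\mu=\beta\,w\otimes w+\tO(N^{-1/2})$. This cancellation is the purpose of the last term of $\Psi$, since $H$ is not small in the Euclidean norm. As $\Sigma^{-1}w=a/v+\tO(N^{-1/2})$,
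\begin{equation}\label{M}
\la\Phi\ra_\mu=\beta_\mu\,e_\mu\otimes e_\mu+E_\mu,\qquad\beta_\mu=\beta|a|^2/v^2,\qquad|E_\mu|\prec N^{-1/2}.
\end{equation}
We set $c_\mu=\lambda_\mu\beta_\mu$.

For $k>0$ we also need $\la\dJ\otimes\Psi\ra_\mu$. Let $\bar A_j$ be the tensors $A_j$ of the measure $\la\dots\ra$, and put $\Lambda(u)_{ijl}=\Sigma_{ij}u_l+\Sigma_{il}u_j$. Then
$$
\dJ\otimes\Psi=\bar A_3+\Lambda(\dJ)-(\bar A_2\Sigma^{-1})T,
$$
where the matrix in the last term acts on the first index of $T$. By (\ref{c4}), the functions $\la e^{(\theta,J)}\ra_\mu/\nu(e^{(\theta,J)})$ and $\la e^{(\theta,J)}\ra/\nu(e^{(\theta,J)})$ have derivatives of orders at most three which are $\tO(1)$ at $\theta=0$. Both functions equal one there, so the same is true for their quotient. This means that $|\la\bar A_j\ra_\mu|\prec1$ for $j\le3$. Using $\|T\|_*\le C$, we conclude that
\begin{equation}\label{M3}
\la\dJ\otimes\Psi\ra_\mu=\Lambda(u_\mu)+\tO(1).
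\end{equation}

With all sums taken over $U$, write
$$
X_U-\sum c_\mu e_\mu^{\otimes3}=\sum\lambda_\mu e_\mu\otimes E_\mu-\frac mN\otimes\sum k_\mu\lambda_\mu\la\Phi\ra_\mu-\frac1N\sum k_\mu\lambda_\mu\la\dJ\otimes\Phi\ra_\mu .
$$
Put $\bar\lambda^2=\sum\lambda_\mu^2$, so that $\sum\lambda_\mu\le\sqrt{2N}\,\bar\lambda$. By (\ref{frame}), for any tensors $Q_\mu$,
\begin{equation}\label{Bes}
\Big|\sum e_\mu\otimes Q_\mu\Big|^2\le7\sum|Q_\mu|^2 .
\end{equation}
So the first term is $\tO(N^{-1/2}\bar\lambda)$. By (\ref{M}) and (\ref{Bes}) the sum in the second term is $\tO(\bar\lambda)$, and $|m|\le\sqrt N$. For the third term use (\ref{M3}), the bound $|\Lambda(u)|\le C\sqrt N|u|$, and the bound $|\sum k_\mu\lambda_\mu u_\mu|\prec\bar\lambda$, which follows from (\ref{u}). Thus all three terms are $\tO(N^{-1/2}\bar\lambda)$, and (\ref{p1.2}) follows. Proposition \ref{pro:1} is proved.

\medskip
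We also need some facts about thin layers along the facets. They are proved in Section 3.

\begin{proposition}\label{pro:3}
On $\Omega$ the following holds for large $N$, all $\mu$, all $0<\tau\le1/N$ and all unit vectors $h\perp e_\mu$.

(i) The density of $g_\mu$ on $[0,1/N]$ is $(1+o(1))\lambda_\mu$. For every monomial $M(J)$ of degree at most three,
$$
\big|\tau^{-1}\la M\one\{g_\mu\le\tau\}\ra-\lambda_\mu\la M\ra_\mu\big|\le N^2\tau .
$$

(ii) We have $1\prec\la g_\mu\ra\prec1$. Conditionally on $g_\mu\le\tau$, the variance $V$ of $(h,J)$ satisfies $1\prec V$, and the mean of $J$ is
$$
m-\frac{\la g_\mu\ra}{(e_\mu,\Sigma e_\mu)}\Sigma e_\mu+\tO(N^{-1/2}).
$$

(iii) For all real $t$ and all $\delta>0$, $\ \la\one\{|(h,J)-t|\le\delta\}\ra_\mu\le N\sqrt\delta$.
\end{proposition}

\no{\it Proof of Theorem \ref{thm:2}}

\no The existence of $\gamma_0$ follows from (\ref{p1.1}). From now on the patterns belong to $\Omega$ and $(1-q)^{-1}\le\gamma$. Then $\lambda_\mu\ge\lambda_*:=N^{-4\gamma}$ for all $\mu$. With an absolute constant $C_1$ specified in (\ref{est}), put
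$$
\tau=\lambda_*N^{-C_1-2},\quad\delta=\tau^2\lambda_*^2N^{-10},\quad\tau_1=\delta^2N^{-5},\quad\eta=\lambda_*\tau_1/N,\quad n=\lceil N^6\eta^{-2}\rceil .
$$
Let $\la\dots\ra_{\rm e}$ be the empirical average over $n$ replicas. Intersections of two half-spaces form a class of Vapnik--Chervonenkis dimension $O(N)$. By the uniform law of large numbers \cite{Ve}, with probability tending to one
\begin{equation}\label{VC}
|\la M\one_S\ra_{\rm e}-\la M\one_S\ra|\le\eta
\end{equation}
for all such intersections $S$ and all monomials $M$ of degree at most three. We assume (\ref{VC}). Denote by $\hat m,\hat\Sigma,\hat T$ the empirical moments, and by $\hat\Phi$ the matrix (\ref{Phi}) built from them. Put $L=\exp(\ell^{1/3})$. This number eventually exceeds every power of $\ell$.

The proof consists of three lemmas. The first finds one unknown pattern approximately, the second makes it precise, and the third rejects false candidates.

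\begin{lemma}\label{lem:1}
Let $U$ be nonempty and let a tensor $X=\sum_{\mu\in U}c_\mu e_\mu^{\otimes3}+E$ be given, where
$$
\lambda_*/N\le c_\mu\le N,\qquad|E|^2\le\frac LN\sum_{\mu\in U}c_\mu^2 .
$$
In $N^{O(\gamma)}$ operations one can compute a list of unit vectors which, with probability at least $1-e^{-N}$, contains a vector within $CL^{-1/2}$ of some $e_\mu$ with $\mu\in U$.
\end{lemma}

Given a unit vector $h_0$, consider the convex program
\begin{equation}\label{LP}
\text{maximize }(z,\hat\Sigma h_0)\quad\text{subject to}\quad|z|\le N,\quad1+(z,J^{(l)}-\hat m)\ge0\ \ (l\le n).
\end{equation}
Its feasible set contains the ball $|z|\le1/(2\sqrt N)$. So the ellipsoid method finds in polynomial time a feasible $z$ whose value is within $\eta$ of the maximum. If $z\ne0$, define
\begin{equation}\label{psi}
\psi(J)=|z|^{-1}\big(1+(z,J-\hat m)\big)=(b,J)-\kappa,\qquad|b|=1 .
\end{equation}
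We \emph{accept} $\psi$ if $|\kappa|\le\sqrt N/2$ and $\la\one\{\psi\le\delta\}\ra_{\rm e}\ge\lambda_*\delta/2$.

\begin{lemma}\label{lem:2}
If $|h_0-e_\mu|\le CL^{-1/2}$, then $|\psi-g_\mu|\le\delta^2$ on the sphere, and $\psi$ is accepted.
\end{lemma}

\begin{lemma}\label{lem:3}
For any $h_0$, if $\psi$ is accepted, then $|\psi-g_\mu|\le\tau^2$ on the sphere for some $\mu$.
\end{lemma}

The algorithm keeps a list of accepted functions, which is empty at the start, and makes $2N$ rounds. In each round it computes
$$
\hat X=\la\D\hat\Phi\ra_{\rm e}-\frac1\tau\sum_{\psi\text{ in the list}}\Big\la\one\{\psi\le\tau\}\Big(b-\frac\kappa NJ\Big)\otimes\hat\Phi\Big\ra_{\rm e}.
$$
It applies the procedure of Lemma \ref{lem:1} to $\hat X$ and solves (\ref{LP}) for every vector so obtained. An accepted function is added to the list unless the list already has an entry $(b',\kappa')$ with $(b,b')>1/2$. The total cost is $N^{O(\gamma)}$.

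By Lemma \ref{lem:3} and (\ref{frame}), the entries of the list always correspond to different patterns and satisfy (\ref{succ}). Let $U$ be the set of the remaining patterns. We compare $\hat X$ with $X_U$ by means of (\ref{div}).

Apart from the indicators, all the functions averaged are cubic polynomials with coefficients at most $N^{O(1)}$. Since $\|\Sigma^{-1}\|\le N$, replacing $\hat\Phi,b,\kappa$ by $\Phi,e_\mu,k_\mu$ changes these coefficients by $N^{O(1)}(\eta+\tau^2)$. The sets $\{\psi\le\tau\}$ and $\{g_\mu\le\tau\}$ differ by a set of measure $\tO(\tau^2)$. So (\ref{VC}) and Proposition \ref{pro:3}(i) give, with an absolute constant $C_1$,
\begin{equation}\label{est}
|\hat X-X_U|\le N^{C_1}(\tau+\eta/\tau)\le2\lambda_*N^{-2}.
\end{equation}
If $U$ is nonempty, then by (\ref{est}) and Proposition \ref{pro:1} the tensor $\hat X$ satisfies the hypothesis of Lemma \ref{lem:1}. By Lemmas \ref{lem:1} and \ref{lem:2}, the round then adds a new pattern with probability at least $1-e^{-N}$. Since $p\le2N$, Theorem \ref{thm:2} follows. It remains to prove the lemmas.

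\medskip
\no{\it Proof of Lemma \ref{lem:1}}

\no The error $E$ may be larger than every $c_\mu$, so we first choose a scale. Let $\theta_0$ be the least power of two with $\theta_0\ge\max_Uc_\mu$, and put
$$
\theta_j=2^{-j}\theta_0,\qquad U_j=\{\mu\in U:\theta_j/2<c_\mu\le\theta_j\},\qquad W_j=\sum_{\mu\in U_j}c_\mu^2 .
$$
We claim that for some $j$
\begin{equation}\label{level}
W_j>L\Big(|E|^2+\sum_{i<j}W_i\Big).
\end{equation}
Otherwise $\sum_{i\le j}W_i\le(1+L)^{j+1}|E|^2$ for all $j$, and $\theta_0^2\le4L|E|^2$. The latter bound gives $\sum_{i>j}W_i\le2NL4^{-j}|E|^2$. Adding the two estimates and using the hypothesis on $E$, we get
$$
1\le N^{-1}L(1+L)^{j+1}+2L^24^{-j}.
$$
For the least $j$ with $4^j\ge8L^2$ the right side is at most $N^{-1}e^{O(\ell^{2/3})}+1/4$, which is a contradiction.

Fix $j$ satisfying (\ref{level}) and put $\theta=\theta_j$. The algorithm tries all powers of two between $\lambda_*/N$ and $2N$, so it meets this value. Let $S$ be the sum of the terms $c_\mu e_\mu^{\otimes3}$ with $\mu\in U$ and $c_\mu\le\theta$. By (\ref{Bes}), (\ref{frame}) and (\ref{level}),
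$$
\|S\|_*\le7\theta,\qquad|X-S|^2\le14\theta^2|U_j|/L .
$$

A tensor can be written as an $N\times N^2$ matrix in three ways. For each of them in turn, replace the singular values above $7\theta$ by $7\theta$. Each such step is the Euclidean projection on a convex set containing $S$. It acts by a contraction on one index, so it preserves the bounds obtained in the earlier steps. After a final symmetrization we have a symmetric tensor $Y$ with $\|Y\|_*\le7\theta$ and $|Y-S|\le|X-S|$.

By (\ref{frame}), $\sum_{\mu\in U_j}|(Y-S)[e_\mu]|^2\le7|Y-S|^2$. So some $\mu\in U_j$ has $|(Y-S)[e_\mu]|\le10\theta L^{-1/2}$. Write $e=e_\mu$. Again by (\ref{frame}), $\|S[e]-c_\mu e\otimes e\|\le7\theta N^{-1/3}$. Therefore
\begin{equation}\label{slice}
\|Y[e]-c_\mu e\otimes e\|\le\theta\zeta,\qquad\zeta=11L^{-1/2}.
\end{equation}

Draw a standard Gaussian vector $G=te+G_\perp$, where $G_\perp\perp e$. The standard bound for Gaussian matrix series \cite{Tr} gives $E\|Y[G_\perp]\|\le\|Y\|_*\sqrt{2\log(2N)}$. So with probability at least $\frac12N^{-C_0^2}$ we have both $\|Y[G_\perp]\|\le21\theta\sqrt\ell$ and $t\ge C_0\sqrt\ell$. Take for $C_0$ a large absolute constant. On this event, by (\ref{slice}), the top unit eigenvector $h$ of $Y[G]$ has a component $h_\perp$ orthogonal to $e$ of length at most $1/100$. We make $N^{C_0^2+2}$ independent trials.

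For any unit vector $h$ with $|h_\perp|\le1/100$, (\ref{slice}) gives
$$
\big|Y[h]h-(h,e)^2c_\mu e\big|\le\theta(3\zeta+7|h_\perp|^2).
$$
As $c_\mu>\theta/2$, the normalized vector $Y[h]h$ lies within $13\zeta+0.3|h_\perp|$ of $e$. After $\lceil\ell\rceil$ such iterations the distance is at most $20\zeta$. Inverse polynomial precision in the spectral computations suffices for all these bounds. Lemma \ref{lem:1} is proved.

\medskip
\no{\it Proof of Lemma \ref{lem:2}}

\no We omit the index $\mu$. The ray from $\hat m$ in the direction $-\hat\Sigma h_0$ meets the hyperplane $g=0$ at
$$
J^*=\hat m-t^*\hat\Sigma h_0,\qquad t^*=g(\hat m)/(e,\hat\Sigma h_0),\qquad0<t^*\prec1 .
$$
By (\ref{p1.1}) and Proposition \ref{pro:3}(ii), $J^*$ is within $\tO(L^{-1/2})$ of the mean of $J$ on the layer $\{g\le\tau_1\}$.

Fix a unit vector $h\perp e$. Let $Z$ be the variable $(h,J)$, conditioned on this layer and centered. Then $1\prec EZ^2$. The layer has measure at least $N^{-O(\gamma)}$, so Gaussian concentration gives $EZ^4\prec1$. By H\"older's inequality $1\prec E|Z|=2EZ_-$, and by the Paley--Zygmund inequality $\Prob\{Z\le-\ell^{-C}\}\ge\ell^{-C}$. Hence the set
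$$
\{g\le\tau_1,\ \ (h,J-J^*)\le-1/N\}
$$
has measure larger than $\eta$. By (\ref{VC}) it contains a replica, and this holds for every such $h$.

The vector $e/g(\hat m)$ is feasible in (\ref{LP}) and has value $1/t^*$. So the function $\psi_0(J)=1+(z,J-\hat m)$ satisfies $\psi_0(J^*)\le t^*\eta\le N\tau_1$. Write $z=z_0e+z_\perp$ with $z_\perp\perp e$. Then
$$
\psi_0(J)=\psi_0(J^*)+z_0g(J)+(z_\perp,J-J^*).
$$
At the replica found above for $h$ in the direction of $z_\perp$ we get
$$
0\le\psi_0(J^*)+N\tau_1-|z_\perp|/N .
$$
Thus $|\psi_0(J^*)|\le N\tau_1$ and $|z_\perp|\le2N^2\tau_1$, and so $|\psi_0-z_0g|\le N^3\tau_1$ for $|J|\le\sqrt N$. Since $\psi_0(\hat m)=1$, it follows that $1\prec z_0$. Dividing by $|z|$, we obtain $|\psi-g|\le N^4\tau_1\le\delta^2$. Acceptance now follows from Proposition \ref{pro:3}(i) and (\ref{VC}).

\medskip
\no{\it Proof of Lemma \ref{lem:3}}

\no The function $\psi$ is nonnegative at all the replicas. By (\ref{VC}),
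$$
P_-:=\la\one\{\psi<0\}\ra\le\delta^2,\qquad P_+:=\la\one\{0\le\psi\le\delta\}\ra\ge\lambda_*\delta/4 .
$$
Take $f=(1-|\psi|/\delta)_+$ in (\ref{div}) and project on $b$. On the support of $f$ we have $1-(b,J)^2/N\ge1/2$. So the left side is at least
$$
\frac{P_+}{2\delta}-\frac{P_-}\delta-\sqrt N(P_++P_-)\ge\frac{\lambda_*}{20}.
$$
On the $\mu$-th facet $|e_\mu-k_\mu J/N|\le1$, so the right side is at most $\sum_\mu\lambda_\mu\la f\ra_\mu$. Hence $\la\one\{|\psi|\le\delta\}\ra_\mu\ge\lambda_*N^{-3}$ for some $\mu$.

Let $b_\perp$ be the component of $b$ orthogonal to $e_\mu$. Proposition \ref{pro:3}(iii) gives $|b_\perp|\le\delta N^8\lambda_*^{-2}$. Since $|\psi|\le\delta$ at some point of the facet, for one choice of the sign we have $|\psi\mp g_\mu|\le\delta N^9\lambda_*^{-2}\le\tau^2$ on the sphere. If $\psi$ were close to $-g_\mu$, it would be negative on the set $\{g_\mu>\tau^2\}$, whose measure is $1-o(1)$. This contradicts $P_-\le\delta^2$. Lemma \ref{lem:3} and Theorem \ref{thm:2} are proved.

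\medskip
\no{\it Proof of Corollary \ref{cor:1}}

\no Construct vectors in $\mathbb R^N$ with the given overlaps and apply to them a Haar distributed orthogonal matrix. The result has the law of $\{OJ^{(l)}\}$, where $O$ is Haar distributed and independent of the patterns and the replicas. These are replicas for the Gaussian patterns $O\xi^{(\mu)}$, so Theorem \ref{thm:2} applies.

\medskip
\no{\it Proof of Theorem \ref{thm:3}}

\no Let $\pi_\mu=\nu^{(\mu)}(g_\mu<0)$ be the fraction of solutions removed by the $\mu$-th pattern. Put $\kappa=(\gamma+\gamma')/2-1>0$. We first show that on the event $(1-q)^{-1}\ge\gamma'$, up to probability $o(1)$, some $\mu$ has $\pi_\mu\le N^{-\kappa}$.

Choose $\epsilon>0$ with $(1-\epsilon)(\gamma'-1)>\kappa$, and let $p'=\lceil N^{1-\epsilon}\rceil$. Let $\nu'$ be the uniform measure with the first $p'$ constraints removed, and let $m'$ be its mean. Restore these constraints one at a time. By (\ref{c0}) and (\ref{c1}), with probability $1-o(1)$ each of them keeps a fraction at least $N^{-C}$ of the measure. So $\la\dots\ra$ and all $\nu^{(\mu)}$ with $\mu\le p'$ arise from $\nu'$ by conditioning on events of probability at least $N^{-Cp'}$. By Gaussian concentration, their means $m$ and $m^{(\mu)}$ lie within $C\sqrt{p'\ell}$ of $m'$.

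The vector $a_\mu$ is independent of $m^{(\mu)}-m'$. So with probability $1-o(1)$ we have $|(a_\mu,m^{(\mu)}-m')|\prec N^{-\epsilon/2}$ for all $\mu\le p'$. Given $m'$, the variables $(a_\mu,m')$, $\mu\le p'$, are independent centered Gaussians with variance $|m'|^2/N=q+o(1)$. For the largest of them
$$
(a_\mu,m^{(\mu)})=(1+o(1))\sqrt{2(1-\epsilon)q\ell}.
$$
Now (\ref{c1}) gives $\pi_\mu\le N^{-(1-\epsilon)q/(1-q)+o(1)}\le N^{-\kappa}$, as claimed.

Fix any $\mu$. If $\pi_\mu\le N^{-\kappa}$, the law of the $n$ replicas has density at most $(1-N^{-\kappa})^{-n}=e^{o(N)}$ with respect to $(\nu^{(\mu)})^{\otimes n}$. Under the latter law the output is independent of $e_\mu$. Hence the probability that $\pi_\mu\le N^{-\kappa}$ and some output has $|(b,e_\mu)|\ge\varepsilon$ is at most $e^{o(N)}\cdot4Ne^{-\varepsilon^2N/2}$. Summing over $\mu$ proves the theorem.

\section{Auxiliary results}

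\no{\it Proof of Proposition \ref{pro:2}}

\no{\it Step 1: preliminary bounds.} A spherical cap of chordal radius $\delta\sqrt N$ occupies a fraction at most $\delta^{N-1}$ of the sphere. So for two replicas of $\nu$
\begin{equation}\label{ball}
\nu^{\otimes2}(|x-x'|\le\delta\sqrt N)\le(e^{2M_0}\delta)^{N-1}\qquad(\delta>0).
\end{equation}
This implies $\sigma^2\ge c$. The bounds (\ref{c0}) follow from (\ref{App}) and the usual tail estimates for Gaussian linear forms, quadratic forms and matrix series \cite{Ve,Tr}.

Let $\varrho\in[0,1]$ be independent of $J$, with density $N\varrho^{N-1}$. Then $\varrho J$ is uniform on a convex body, namely the intersection of a convex cone with a ball. For a unit vector $h$,
\begin{equation}\label{proxy}
\|(h,\varrho J)-(h,J)\|_r\le CrN^{-1/2}.
\end{equation}
The $L^r$ norm of a centered log-concave variable is at most $Cr$ times its standard deviation. Therefore
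\begin{equation}\label{white}
\|(h,x)\|_{L^r(\nu)}\le Cr|B^{-1}h| .
\end{equation}

Put $R=\ell^3$. Call a vector function $F$ of $J$ \emph{tame} if $\|(Q,F)\|_{L^R(\nu)}\prec|Q|$ for all $Q$. By (\ref{App}) and (\ref{white}), the functions $A_0,\dots,A_3$ and $Bx$ are tame. For these five functions we study
$$
G_F(z)=\nu\big(Fe^{z(a,x)}\big),\qquad z=t+i\omega,\quad|t|\le C\ell .
$$
From now on $r=\lceil\ell\rceil$, and $\|\cdot\|_r$ is the $L^r$ norm with respect to $a$.

Let $1/\vartheta=1-2/R$ and $W=\nu(e^{\vartheta t(a,x)})\ge1$. If $F$ and $F'$ are tame and one of them has $D$ coordinates, then H\"older's inequality, applied to each of these coordinates, gives
\begin{equation}\label{Hol}
\big|\nu\big(F\otimes F'e^{z(a,x)}\big)\big|\prec\sqrt D\,W .
\end{equation}
Next, $EW^r=\nu^{\otimes r}(\exp(\vartheta^2t^2V^2/2N))$, where $V=|x^{(1)}+\dots+x^{(r)}|$. The function $V$ is $\sqrt r$-Lipschitz, its mean is at most $\sigma\sqrt{rN}$, and $V\le2r\sqrt N$. Hence $V^2\le rN\sigma^2+3r^{3/2}\sqrt N\,Z$, where $Z\ge0$ has Gaussian tails with an absolute constant. As $\vartheta^2t^2=t^2+o(1)$, we get
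\begin{equation}\label{W}
\|W\|_r\le Ce^{t^2\sigma^2/2}.
\end{equation}

\smallskip
{\it Step 2: the frequencies $|\omega|\le\ell^3$.} Put $F_0=1$, $F_1=Bx$, $F_2=A_2$ and
$$
P_0=1,\qquad P_1=z\sigma^2Bw,\qquad P_2=z\sigma^2H+z^2\sigma^4w\otimes w .
$$
We claim that
\begin{equation}\label{low}
\big\|G_{F_j}(z)-e^{z^2\sigma^2/2}P_j\big\|_r\prec N^{-1/2}e^{t^2\sigma^2/2}\qquad(j=0,1,2).
\end{equation}

Regard $G=G_{F_j}(z)$ as a function of $\xi=\sqrt Na$, and let $\Pi G$ be the part of its Hermite expansion of degree at most $j$. The derivatives of $G-\Pi G$ of orders at most $j$ have mean zero. We apply $j+1$ times the Gaussian inequality $\|f-Ef\|_r\le C\sqrt r\|\nabla f\|_r$, which holds for functions with values in a Hilbert space \cite{Pi}. This gives
$$
\|G-\Pi G\|_r\prec N^{-(j+1)/2}\big\|\nu\big(F_j\otimes x^{\otimes(j+1)}e^{z(a,x)}\big)\big\|_r .
$$
Substitute
$$
x=A_1,\qquad x^{\otimes2}=A_2+\Sigma_0,\qquad x^{\otimes3}=A_3+3\,\mathrm{sym}(\Sigma_0\otimes x)+T_0 .
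$$
The function $F_j$ has $N^j$ coordinates, $x$ has $N$ coordinates, and $|\Sigma_0|+|T_0|\le C\sqrt N$. So by (\ref{Hol}) every resulting term is $\tO(N^{j/2}W)$. Together with (\ref{W}), this shows that $G-\Pi G$ satisfies the bound in (\ref{low}).

It remains to compute $\Pi G$. With $\mathcal H_0=1$, $\mathcal H_1=a$ and $\mathcal H_2=a\otimes a-I/N$,
$$
\Pi G=\sum_{l\le j}\frac{z^l}{l!}\,\nu\big(F_j\,(x^{\otimes l},\mathcal H_l)\,e^{z^2|x|^2/2N}\big).
$$
By hypercontractivity, the contraction of a fixed tensor $Q$ with $\mathcal H_l$ has $L^r$ norm $\prec N^{-l/2}|Q|$. On the sphere $|x|^2=N\sigma^2-2(m_0,x)$. Therefore $e^{z^2|x|^2/2N}=e^{z^2\sigma^2/2}(1+\Delta)$, where $\nu(|\Delta|^2)\prec1/N$ by concentration. Since $F_j$ is tame,
$$
|\nu(F_j\otimes x^{\otimes l}\Delta)|^2\prec\nu(|x|^{2l}|\Delta|^2)\prec N^{l-1}.
$$
So the contribution of $\Delta$ also satisfies the bound in (\ref{low}).

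After $\Delta$ is dropped, the sum equals $e^{z^2\sigma^2/2}P_j$ for $j=0,1$. For $j=2$ it equals $e^{z^2\sigma^2/2}$ times
$$
zT_0[a]+z^2\Sigma_0\mathcal H_2\Sigma_0+\tfrac12z^2\mathcal K[\mathcal H_2],
$$
where $\mathcal K=\nu(A_3\otimes x)$ is the fourth cumulant of $\nu$, contracted here in two indices. By (\ref{App}), $|\mathcal K|\le C\sqrt N$, so $\|\mathcal K[\mathcal H_2]\|_r\prec N^{-1/2}$. Also $|\Sigma_0^2|/N\le CN^{-1/2}$. This proves (\ref{low}).

\smallskip
{\it Step 3: the frequencies $|\omega|>\ell^3$.} Each of our five functions is bounded by $N^{C}$ on the sphere. Integrating over $a$, we get
$$
E|G_F(z)|^2\le N^{2C}\nu^{\otimes2}\Big(\exp\frac{t^2|x+x'|^2-\omega^2|x-x'|^2}{2N}\Big)
\le e^{C'\ell^2}\Big(e^{-|\omega|/2}+(C'/|\omega|)^{(N-1)/2}\Big).
$$
Here we used $|x+x'|\le4\sqrt N$ and (\ref{ball}) with $\delta=|\omega|^{-1/2}$. Consequently
\begin{equation}\label{high}
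E\int_{|\omega|>\ell^3}|z|\,|G_F(z)|\,d\omega\le e^{-c\ell^3}.
\end{equation}

\smallskip
{\it Step 4: inversion.} For almost every $a$ the integrals over the slices depend continuously on $s$, and
$$
\rho(s)\nu(F|s)=\frac1{2\pi}\int e^{-zs}G_F(z)\,d\omega .
$$
For $|s|\le\ell$ choose $t$ so that $t\sigma^2$ is the integer nearest to $s$. Then $e^{-ts+t^2\sigma^2/2}\le C\varphi(s)$, and only $O(\ell)$ values of $t$ occur. Integrate (\ref{low}) over $|\omega|\le\ell^3$ and use (\ref{high}). By Markov's inequality with exponent $r$ for the first integral, and with exponent one for the second, we have with probability $1-O(N^{-3})$, for all these $t$,
$$
\int\big|G_{F_j}(z)-e^{z^2\sigma^2/2}P_j\big|\,d\omega\prec N^{-1/2}e^{t^2\sigma^2/2}.
$$
The inverse transforms of $e^{z^2\sigma^2/2}$ multiplied by $1$, $z\sigma^2$ and $z^2\sigma^4$ are $\varphi$, $s\varphi$ and $(s^2-\sigma^2)\varphi$. This gives (\ref{c1})--(\ref{c3}).

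In the same way, (\ref{Hol}) with $F'=1$, (\ref{W}) and (\ref{high}) give
$$
\int(1+|z|)|G_{A_j}(z)|\,d\omega\prec e^{t^2\sigma^2/2}.
$$
The inversion formula and its derivative in $s$ now yield (\ref{c4}). Proposition \ref{pro:2} is proved.

\medskip
\no{\it Proof of Proposition \ref{pro:3}}

\no We use the notation of Step 1 in the proof of Proposition \ref{pro:1}. Thus $g_\mu=(s-s_0)/|a|$.

(i) The statement about the density follows from (\ref{c1}). A monomial of degree at most three can be written as $M=\sum_{j\le3}(Q_j,A_j)$, where $Q_j=\nu(\nabla^jM)/j!$ and $|Q_j|\le CN^{3/2}$. Also $\varphi(s)/\nu(s\ge s_0)\prec1$ for $s\ge s_0$. So by (\ref{c4}) the function $\rho(s)\nu(M|s)/\nu(s\ge s_0)$ has derivative $\tO(N^{3/2})$ on $[s_0,\ell]$. This gives the required bound.

(ii) The bounds on $\la g_\mu\ra=d/|a|$ and the formula for the mean follow from (\ref{dvb}), (\ref{d1}) and (\ref{d4}). By (\ref{d1}), (\ref{d3}), (\ref{d4}) and (\ref{c0}), the covariance of $J$ on a slice with $s_0\le s\le\ell$ differs from $\Sigma-v^{-1}\Sigma a\otimes\Sigma a$ by a matrix of operator norm $\prec N^{-1/2}$. For a unit vector $h\perp a$,
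$$
(h,\Sigma h)-v^{-1}(h,\Sigma a)^2=\min_t\,(h-ta,\Sigma(h-ta))\ge\|\Sigma^{-1}\|^{-1}.
$$
This proves the bound on the variance for every such slice, including the facet, and hence for the layer.

(iii) We may assume that $\delta\le1$. On the facet write $J=k_\mu e_\mu+J'$, where $J'$ lies on the sphere of radius $(N-k_\mu^2)^{1/2}$ in $e_\mu^\perp$. The other constraints become
$$
(a_{\mu'},J')\ge k\big(1-(a_{\mu'},a_\mu)/|a_\mu|^2\big),
$$
and their right sides are nonnegative by (\ref{frame}). So the cone over the facet in $e_\mu^\perp$ is convex. With an independent radial variable $\varrho$ in dimension $N-1$, the vector $Y=\varrho J'$ is uniform on a convex body.

By (ii) and the analogue of (\ref{proxy}), the log-concave variable $(h,Y)$ has density $\prec1$. Using (\ref{proxy}) again, we see that each of the events $|(h,J)\pm t|\le N^{-1/2}$ has probability $o(1)$ on the facet. Therefore the quadratic polynomial
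$$
P(Y)=(h,Y)^2-\frac{t^2|Y|^2}{N-k_\mu^2}=\varrho^2\big((h,J)^2-t^2\big)
$$
satisfies $E|P|\ge1/(2N)$. If $|(h,J)-t|\le\delta$, then $|P|\le3\sqrt N\delta$. The Carbery--Wright inequality \cite{CW} states that $\Prob\{|P|\le\epsilon E|P|\}\le C\sqrt\epsilon$ for a quadratic polynomial under a log-concave measure. It bounds our probability by $CN^{3/4}\sqrt\delta\le N\sqrt\delta$. Proposition \ref{pro:3} is proved.

\end{document}
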